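# Sharing, Fixing and Learning Generalized Pageranks in Deep Graph Convolution Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

AdaGPR gives each layer of a GCNII network its own generalized Pagerank. We ask when one table of layer-wise coefficients can replace another, uniformly over graphs, if widths and weights are free. We find a linear-algebraic condition that is always necessary, and is sufficient when every layer of the replacement gives a node's own state a weight above $1/2$. If the condition fails for a rational replacement, there is a regular graph on which the original table fits every label while the replacement classifies exactly half of the nodes correctly.

Exact depths follow. A generic table with $L\ge2$ layers of $K$ coefficients needs $L(K-1)$ layers if the filter is shared. A table fixed in advance needs $L\lceil\log_2K\rceil$ layers to replace all such tables. At equal depth, the function class of a generic table determines all of its coefficients, except that self-weights above $1/2$ are interchangeable. At unbounded depth, the power of a shared filter is governed by its injectivity on the complex unit disc.

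## 1 Introduction

Graph convolution networks (GCN) learn node representations by alternating averaging over a graph with node-wise nonlinear maps (Kipf and Welling, 2017). Initial residual connections allow GCNII (Chen et al., 2020) to use many layers, and generalized Pageranks (Li et al., 2019; Chien et al., 2021) allow one convolution to mix walks of several lengths.

Wimalawarne and Suzuki (2021) combined these ideas in AdaGPR, which learns a separate probability vector over walk lengths at each layer. They argue that convolution should vary between layers, report that this can reduce the required depth, and interpret trained models through their tables of coefficients.

These claims leave a basic question open. A network also has weight matrices and a residual connection, which can recombine the effects of several convolutions. Two different tables might therefore describe the same functions, and a shared filter with more channels might make the table redundant.

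In this paper, we ask **when one table of coefficients can do the work of another**. Up to the weights that the layers put on walks of length zero, we answer this for all pairs of tables. The answer separates the benefit of varying the coefficients from the benefit of learning them.

| Coefficients | Depth needed to match all AdaGPR networks with $L\ge2$ layers and $K\ge2$ coefficients |
|---|---|
| Layer-wise and learned | $L$ |
| Layer-wise and fixed in advance | $L\lceil\log_2K\rceil$ |
| Shared, whether learned or fixed | $L(K-1)$ |

All entries are exact. We also determine which entries of a generic table are invariants of its function class, and study what unlimited depth can recover. To our knowledge, neither the criterion nor these lower bounds were previously known.

## 2 Review

Let $A$ be the adjacency matrix of a finite simple undirected graph, and let $\hat D$ be the degree matrix of $\hat A=A+I$. Put $\tilde A=\hat D^{-1/2}\hat A\hat D^{-1/2}$ and $P=\hat D^{-1}\hat A$.

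A *filter of order $K$* is a polynomial $\sum_{k<K}\mu_kz^k$ with $\mu_k\ge0$ and $\sum_k\mu_k=1$. A *table of depth $L$* is a sequence $g=(g_1,\dots,g_L)$ of filters. It is *shared* if its filters are all equal. "Almost every" refers to Lebesgue measure on the product of simplices.

Fix $\alpha\in(0,1)$ and let $\sigma$ be the ReLU. An AdaGPR network with table $g$, or *$g$-network*, computes

$$
H^{(0)}=\sigma(XW^{(0)}),\qquad
H^{(l)}=\sigma\Big(\big((1-\alpha)g_l(\tilde A)H^{(l-1)}+\alpha H^{(0)}\big)W^{(l)}\Big),\tag{1}
$$

and outputs $H^{(L)}w$. The width and weights are arbitrary, so the identity mapping of GCNII is absorbed into $W^{(l)}$. GCNII is the shared table $g_l=z$.

Earlier results on expressive power fall into three relevant groups. The first concerns polynomial filters. Chen et al. (2020) study their expression by GCNII, and Wang and Zhang (2022) study universality of linear spectral networks on a fixed graph. It is also known that a polynomial layer can be unrolled into one-hop layers (see Rauchwerger et al., 2025). This is the idea behind the upper bound $L(K-1)$.

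The second concerns colour refinement. Xu et al. (2019) use an irrational self-weight to separate a node from its neighbours. Geerts et al. (2021) show that a trade-off parameter between a node and its neighbours lets a GCN simulate colour refinement. Feng et al. (2022) analyse layers that receive each hop separately.

The third concerns approximation by one network on all graphs at once. Rosenbluth et al. (2023) use this notion to compare sum, mean and maximum aggregation, and we adopt it.

None of these results compares two prescribed sequences of filters. In (1), a layer receives only one mixture of hops, and lower bounds must allow later layers to decode that mixture nonlinearly.

## 3 Proposed Comparison

We have $\tilde A=\hat D^{1/2}P\hat D^{-1/2}$, and the ReLU commutes with positive row scalings. Multiplying $X$ and every $H^{(l)}$ by $\hat D^{-1/2}$ therefore replaces $\tilde A$ by $P$ in (1). We use these coordinates throughout.

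The rows of $X$ are $(1,x(v))$ with $x(v)\in[-1,1]^q$, for a fixed $q\ge1$. The constant column supplies biases; in the original coordinates it is $\hat D^{1/2}\mathbf 1$. All our lower bounds hold with $q=1$ on regular graphs, where $\tilde A=P$.

**Definition 1.** A table $h$ *simulates* $g$, written $h\succeq g$, if for every $g$-network $f$ and every $\varepsilon>0$, some $h$-network is within $\varepsilon$ of $f$ at every node of every graph, for all features. Two tables are *equivalent* if each simulates the other.

It is essential to range over graphs. On one fixed graph, the genericity argument of Xu et al. (2019) makes the comparison degenerate. Indeed, for almost every filter $p$ of order $K$, an equality $p(P)1_C(u)=p(P)1_C(v)$, with $C$ a set of nodes, forces the same equality for each $P^k$ with $k<K$.

For a filter $p$, write $\bar p=p-p(0)$. In the first layer the residual and the convolution act on the same matrix, so we put

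$$
\tilde g_1=\alpha+(1-\alpha)g_1,\qquad \tilde g_l=g_l\quad(l\ge2).
$$

The *self-weight* of layer $l$ is $s_l(g)=\tilde g_l(0)$.

### 3.1 The Block Condition

For a table $h$ of depth $M$ and $0\le i\le j\le M$, define

$$
V_{i,j}=\operatorname{span}\Big\{\prod_{r\in I}h_r:\ I\subseteq\{i+1,\dots,j\}\Big\}.
$$

In particular, $V_{i,i}$ consists of the constants. The *block condition* is

$$
\text{there exist }0=j_0\le j_1\le\dots\le j_L\le M\text{ with }g_l\in V_{j_{l-1},j_l}\text{ for all }l.\tag{B}
$$

It can be tested by linear algebra, choosing each $j_l$ as small as possible. Replacing $h_r$ by $(2+h_r)/3$ leaves every $V_{i,j}$ unchanged and makes the self-weight exceed $1/2$.

## 4 Theoretical Analysis

Our main result shows that nonlinear decoding cannot go beyond (B).

**Theorem 1.** *Let $g$ and $h$ be tables of any depths and orders.*

*(a) If $h\succeq g$, then (B) holds. If every self-weight of $h$ exceeds $1/2$, the converse holds too.*

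*(b) Suppose that (B) fails and $h$ has rational coefficients. There is a regular graph, with features and labels in $\{-1,1\}$, on which some $g$-network outputs every label exactly. For every $h$-network, the label of a uniformly random node is uniform and independent of all hidden states at that node.*

The proof of (b) also allows the $h$-network arbitrary node-wise maps and skip connections. One consequence of the theorem is that the order of the layers matters, although the filters commute. If the $\bar g_l$ are nonzero and pairwise nonproportional, no other ordering of them simulates $g$.

We next obtain the exact cost of fixing the coefficients, and that of sharing them.

**Corollary 1.** *Let $K\ge2$ and $n=\lceil\log_2K\rceil$. The table consisting of $L$ repetitions of*

$$
\frac{2+z}{3},\quad\frac{2+z^2}{3},\quad\frac{2+z^4}{3},\quad\dots,\quad\frac{2+z^{2^{n-1}}}{3}
$$

*simulates every table of depth $L$ and order $K$. A table of depth less than $Ln$, of any order, simulates only a null set of them.*

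Dyadic powers are familiar from diffusion wavelets (Coifman and Maggioni, 2006). Corollary 1 shows that no fixed design improves on them by even one layer.

**Corollary 2.** *Suppose that $g$ has a nonconstant filter. Let $d$ be the largest degree of a filter $p$ such that every $g_l$ is a polynomial in $p$.*

*(a) The least depth of a shared table that simulates $g$ is $D=\frac1d\sum_l\deg g_l$.*

*(b) For almost every $g$ of depth $L\ge2$ and order $K\ge2$, we have $D=L(K-1)$, and no shared table of degree at least two simulates $g$.*

*(c) For every $K'\ge2$, there is a single $g$-network, with finitely many outputs in $[-1,1]$, at uniform distance at least $1/2$ from every network whose table is shared, has order $K'$, and has depth less than $D$.*

Part (c) allows the shared filter to be chosen after the target network, so it covers learned filters.

The number $1/2$ in Theorem 1 is a true threshold.

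**Theorem 2.** *Let $g$ and $h$ have the same depth. Suppose that every $g_l$ is nonconstant, that $\bar g_{l-1}$ does not divide $\bar g_l$ for $l\ge2$, and that no self-weight of $h$ equals $1/2$. Then $h\succeq g$ if and only if, for every $l$, either*

1. *$h_l=g_l$, or*
2. *$\bar h_l$ is a positive multiple of $\bar g_l$ and $s_l(h)>1/2$.*

The assumptions on $g$ hold almost everywhere when $K\ge3$. At a given depth, the function class then determines the ratios $\mu_1:\dots:\mu_{K-1}$ in every layer. It also determines every self-weight below $1/2$, whereas all self-weights in $(1/2,1)$ give the same class.

Finally, we allow the depth to grow with the required accuracy.

**Theorem 3.** *Let $p$ be a filter, and let $\mathcal S_p$ be the uniform closure of the networks of all depths with shared filter $p$.*

*(a) If $p$ is injective on a complex neighbourhood of the closed unit disc, then $\mathcal S_p$ contains every AdaGPR network.*

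*(b) If $p$ is not injective on the open unit disc, then for almost every table $g$ of any given depth $L\geq 1$ and order $K\ge2$, some $g$-network is outside $\mathcal S_p$.*

The disc matters even though undirected graphs have real spectra. For example, $p=(1+z+z^2+z^3)/4$ is strictly increasing on $[-1,1]$, so it merges no eigenvalues of any graph. Nevertheless, (b) applies. More generally, it applies whenever $K\ge3$ and $\mu_1<(K-1)\mu_{K-1}$, because the product of the zeros of $p'$ then has modulus less than one.

All proofs are in Appendix A.

## 5 Layer-wise Coefficients of Trained Models

We apply the results to two tables reported by Wimalawarne and Suzuki (2021). No new training is involved.

**Cora.** This table has $L=8$ and $K=4$, and every filter has degree three. The ratios $\mu_2/\mu_3$ in its first two layers are approximately $1.07$ and $1.10$. By the proof of Corollary 2, a shared table needs exactly 24 layers to simulate it, while 16 fixed dyadic layers suffice. Each of its eight filters satisfies $\mu_1<3\mu_3$, so none would be universal if shared, even at unbounded depth.

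**Cornell.** This table has $K=2$, with values $\mu_0=0.5150,\ 0.8581,\ 1,\ 1$. Its authors point to the decrease of convolution with depth. All self-weights exceed $1/2$, and Theorem 1 shows that the table is equivalent to its reversal. The observed ordering therefore cannot be explained by which functions are approximable. It may instead reflect optimization, regularization or limited width.

## 6 Conclusions

We characterized, up to self-weights, when one table of generalized Pageranks can replace another. Letting the coefficients vary between layers reduces the depth from $L(K-1)$ to $L\lceil\log_2K\rceil$, and learning them reduces it to $L$.

The results concern unrestricted widths and weights. The separating graphs may have large degree, and the separating networks may have large weights. Outside the setting of Theorem 2, we prove only necessity of (B) when some self-weight is at most $1/2$. We also leave open the boundary case between the two parts of Theorem 3.

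## Appendix A. Proofs of Simulation Results

### A.1 Preliminaries

A *chain* is a finite set of states with features and a stochastic matrix $P$. Networks can be evaluated on any chain. All functions below depend only on the part of the chain reachable from the given state. We may therefore take disjoint unions of chains, and add states that cannot be reached from the old ones.

**Lemma 1.** *(a) Suppose that $P$ is rational, has positive diagonal, and is reversible with respect to a positive rational distribution $\pi$. There is a regular graph and a map from its nodes to the states that sends the uniform distribution to $\pi$ and preserves the hidden states of every network.*

*(b) The uniform distance between two networks is the same over regular graphs, over all graphs, and over all chains.*

*Proof.* (a) Choose $d$ with $dP$ integral, and $n$ such that every $n\pi_i$ is an even integer greater than $d$. Replace state $i$ by $n\pi_i$ nodes with its features. Put a $(dP_{ii}-1)$-regular graph on these nodes. Join classes $i\ne j$ by a biregular bipartite graph of degrees $dP_{ij}$ and $dP_{ji}$. Such a graph exists because reversibility makes the edge counts agree and both classes have more than $d$ nodes. Then $\hat A/d$ acts as $P$ on functions that are constant on classes.

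(b) Fix a state $v$, and let $n$ exceed the total filter degree of each network. Unfold the chain into its tree of paths from $v$ of length at most $n$, with absorbing leaves. Both outputs at the root are unchanged. Perturb the transition probabilities to rational ones that are positive exactly on the loops and on both directions of each tree edge. Such a chain is reversible, so (a) applies. The outputs depend continuously on the transition probabilities. ∎

We henceforth work on all chains. Let $\mathcal C_l(g)$ be the uniform closure of the networks with table $(g_1,\dots,g_l)$. Thus $h\succeq g$ means $\mathcal C_L(g)\subseteq\mathcal C_M(h)$.

We use the universal approximation theorem: ReLU networks with one hidden layer and biases are dense in the continuous functions on a compact cube (Leshno et al., 1993). In particular, $\mathcal C_0$ consists of the continuous functions of $x$. Write $\operatorname{alg}$ for the generated closed unital algebra. Such an algebra is closed under composition with continuous functions.

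**Lemma 2.** *We have*

$$
\mathcal C_1(g)=\operatorname{alg}\big(\tilde g_1(P)\mathcal C_0\big),\qquad
\mathcal C_l(g)=\operatorname{alg}\big(\mathcal C_0,\ g_l(P)\mathcal C_{l-1}(g)\big)\quad(l\ge2).
$$

*If $s_l(g)>1/2$, then $\mathcal C_{l-1}(g)\subseteq\mathcal C_l(g)$.*

*Proof.* The inclusions from left to right follow from (1). For the reverse inclusions, run finitely many networks of depth $l-1$ in parallel, and include $1$ and $\sigma(\pm x)$ among the channels of $H^{(0)}$.

For $l=1$, the input to $W^{(1)}$ is $\tilde g_1(P)H^{(0)}$, which includes a constant. For $l\ge2$, let layer $l-1$ write its output into fresh channels where $H^{(0)}$ vanishes, and write zero elsewhere. The input to $W^{(l)}$ then contains the convolved outputs, the features and a constant in separate columns. In either case, $W^{(l)}$ and the readout implement any network with one hidden layer on these inputs. Universal approximation gives the equalities.

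Now let $s=s_l(g)>1/2$. By rescaling, it suffices to consider $f\in\mathcal C_{l-1}(g)$ with values in $[0,1]$. Put

$$
f_i=\min\{1,\max\{0,nf-i+1\}\},\qquad i=1,\dots,n,
$$

so that $f=\frac1n\sum_if_i$. At a given state, all but at most one of the $f_i$ equal $0$ or $1$. There, $\tilde g_l(P)f_i$ is at most $1-s$ if $f_i=0$, and at least $s$ if $f_i=1$.

Choose a continuous $\chi:[0,1]\to[0,1]$ that is zero on $[0,1-s]$ and one on $[s,1]$. Then $\frac1n\sum_i\chi(\tilde g_l(P)f_i)$ belongs to $\mathcal C_l(g)$ and is within $1/n$ of $f$. ∎

### A.2 Proof of Theorem 1

Suppose that (B) holds and all self-weights of $h$ exceed $1/2$. By Lemma 2, $\mathcal C_r(h)$ contains both $\mathcal C_{r-1}(h)$ and $h_r(P)\mathcal C_{r-1}(h)$. Hence

$$
u(P)\mathcal C_i(h)\subseteq\mathcal C_j(h)\qquad(u\in V_{i,j}).
$$

Since $\tilde g_l\in V_{j_{l-1},j_l}$, induction gives $\mathcal C_l(g)\subseteq\mathcal C_{j_l}(h)\subseteq\mathcal C_M(h)$. This proves sufficiency.

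Now suppose that (B) fails. We build a chain on which each new direction in the spaces $V_{i,j}$ reveals one independent random variable. Revealing directions successively is familiar from Krylov-type lower bounds (Nemirovski and Yudin, 1983). Linking the stages by parities is in the spirit of Cai et al. (1992).

**Step 1: birth times.** Put $V_{i,j}=\{0\}$ for $j<i$, including $i=\infty$. In all cases,

$$
V_{i,j-1}+h_jV_{i,j-1}\subseteq V_{i,j}.\tag{2}
$$

Set $j_0=0$. Let $j_l$ be the least $j\le M$ with $g_l\in V_{j_{l-1},j}$, or $\infty$ if there is none. Since (B) fails, $j_L=\infty$. Call $l$ *active* if $g_l$ is nonconstant. For inactive $l$, we have $j_l=j_{l-1}$.

Choose $m$ greater than $\sum_r\deg h_r$ and every $\deg g_l$. Choose distinct rationals $\lambda_1,\dots,\lambda_m\in(0,1/(4mL))$. Give the space $\mathcal E$ of polynomials of degree less than $m$ the inner product

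$$
\langle u,v\rangle=\frac1m\sum_iu(\lambda_i)v(\lambda_i).
$$

Let $\Lambda$ be multiplication by $z$ modulo $\prod_i(z-\lambda_i)$. It is self-adjoint, and $\|\Lambda\|<1/(4mL)$.

For each active $l$, Gram–Schmidt gives an orthogonal basis $u_{l,0}=1,u_{l,1},\dots,u_{l,m-1}$ such that each of the nested spaces $V_{j_{l-1},j}$ is spanned by basis vectors. We take this basis rational when $h$ is rational.

The *birth time* of $(l,a)$ is the least $j\le M$ with $u_{l,a}\in V_{j_{l-1},j}$, or $\infty$ if there is none. The pair $(l,0)$ is born at $j_{l-1}$, and no pair $(l,a)$ is born earlier. The latest birth time in the expansion of $g_l$ is $j_l$. As $g_l$ is nonconstant, we can choose $a_l\ge1$ with birth time $j_l$ and $\langle g_l,u_{l,a_l}\rangle\ne0$.

**Step 2: the chain.** Let the feature $x$ be a uniform sign. For active $l$ and $a\ge1$, let $\xi_{l,a}$ be a symmetric random variable of variance $\|u_{l,a}\|^2$. It takes four rational values $\pm t_{l,a},\pm t'_{l,a}$, where

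$$
0<t_{l,a}<\|u_{l,a}\|<t'_{l,a}<2\|u_{l,a}\|.
$$

These variables and $x$ are independent. The states are their joint outcomes, with law $\pi$.

Put $e_1=x$. For active $l$, put

$$
\xi_{l,0}=e_l,\qquad e_{l+1}=e_l\operatorname{sign}\xi_{l,a_l}.
$$

For inactive $l$, put $e_{l+1}=e_l$. The label is $e_{L+1}$.

All the $\xi_{l,a}$ have mean zero and are pairwise orthogonal. Indeed, those with $a=0$ are distinct products of independent signs and are odd in $x$, while the others are independent and do not depend on $x$. Thus $\iota_lu_{l,a}=\xi_{l,a}$ defines isometries $\iota_l:\mathcal E\to L^2(\pi)$ whose ranges are orthogonal to each other and to the constants. Define

$$
Pf=\mathbb Ef+\sum_{l\text{ active}}\iota_l\Lambda\iota_l^*f.\tag{3}
$$

With $k_l(\omega)=\sum_a\xi_{l,a}(\omega)u_{l,a}/\|u_{l,a}\|^2$, we have $\iota_l^*f=\mathbb E[fk_l]$ and

$$
P(\omega,\omega')=\pi(\omega')\Big(1+\sum_l\langle k_l(\omega),\Lambda k_l(\omega')\rangle\Big).
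$$

Since $\|k_l(\omega)\|^2\le4m$, every entry is positive. The matrix is stochastic and reversible. Both $P$ and $\pi$ are rational when $h$ is.

**Step 3: a $g$-network computes the label.** For active $l$, (3) gives

$$
\tilde g_l(P)e_l=\iota_l\tilde g_l=\sum_ac_a\xi_{l,a}.
$$

Here $c_0=\langle\tilde g_l,1\rangle>0$ and $c_{a_l}\ne0$. The $c_a$ do not depend on the values $t_{l,a},t'_{l,a}$. Choose these values outside finitely many affine hyperplanes, so that the sum determines each $\xi_{l,a}$ with $c_a\ne0$.

Then $e_{l+1}$ is a function of the scalar $\tilde g_l(P)e_l$. The same is trivially true for inactive $l$. Extend this function from its finite domain to a continuous piecewise linear map $\mathbb R\to[-1,1]$ with finitely many pieces. The wiring in Lemma 2 implements it exactly. We obtain a $g$-network $f_*$ that is bounded by one on all chains and equals $e_{L+1}$ on this chain.

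**Step 4: every $h$-network misses the label.** For $j\le M$, let $\Sigma_j$ be generated by $x$ and the variables $\xi_{l,a}$, $a\ge1$, born by time $j$.

Each $\xi_{l,a}$ is $\Sigma_j$-measurable if it is born by time $j$, and otherwise has conditional mean zero given $\Sigma_j$. For $a\ge1$, this follows from independence. For $a=0$, it holds because $e_l$ is a product of independent signs, the last of which is born at $j_{l-1}$.

If $f$ is $\Sigma_{j-1}$-measurable, it follows that $\iota_l^*f\in V_{j_{l-1},j-1}$. By (3),

$$
h_j(P)f=h_j(0)f+(1-h_j(0))\mathbb Ef+\sum_l\iota_l\bar h_j(\Lambda)\iota_l^*f.
$$

By (2) and the choice of $m$, we have $\bar h_j(\Lambda)\iota_l^*f\in V_{j_{l-1},j}$. Hence $h_j(P)f$ is $\Sigma_j$-measurable.

Node-wise maps and skip connections preserve measurability. By induction, all hidden states of every $h$-network are $\Sigma_M$-measurable. The label contains a sign born at time $\infty$, so it is uniform and independent of $\Sigma_M$.

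Flipping that sign changes $f_*$ by two and changes no $h$-network. Every $h$-network is therefore at distance at least one from $f_*$, which proves necessity in (a). When $h$ is rational, Lemma 1(a) gives (b). ∎

### A.3 Proofs of the Corollaries

*Proof of Corollary 1.* By binary expansion, the space $V_{i,j}$ of one repetition consists of all polynomials of degree less than $2^n$. Theorem 1 gives the first claim.

For any table $h$, a space $V_{i,j}$ with $j-i<n$ has dimension at most $2^{n-1}<K$. It therefore meets the simplex of filters of order $K$ in a null set. For almost every $g$, each block in (B) must have length at least $n$. ∎

*Proof of Corollary 2.* (a) For a shared nonconstant filter $p$,

$$
V_{i,j}=\operatorname{span}(1,p,\dots,p^{j-i}).
$$

Thus (B) holds exactly when every $g_l$ is a polynomial in $p$ and $M\ge\sum_l\deg g_l/\deg p$. A constant filter never satisfies (B). Necessity follows from Theorem 1, and sufficiency follows by using $(2+p)/3$.

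(b) The case $K=2$ is immediate. Otherwise, suppose that a filter of degree $K-1$ is a polynomial in $p=\sum_{k\le e}p_kz^k$, where $e=\deg p\ge2$. Only the highest power of $p$ contributes to its two leading coefficients, so

$$
\frac{\mu_{K-2}}{\mu_{K-1}}=\frac{K-1}{e}\cdot\frac{p_{e-1}}{p_e}.
$$

Two layers of degree $K-1$ with different ratios therefore force $d=1$. Almost every table has such layers and has all degrees equal to $K-1$.

(c) Let $\Pi$ be the compact set of filters of order $K'$ with zero constant term. Every filter of order $K'$ equals $s+(1-s)p$ for some $p\in\Pi$ and $s\in[0,1]$.

For $p\in\Pi$, apply Section A.2 to $M=D-1$ copies of $p$, taking also $m>M(K'-1)$. This gives a chain and a $g$-network $f_p$.

For $p'\in\Pi$ near $p$, Gram–Schmidt gives an orthogonal map $U$ of $\mathcal E$ near the identity. It fixes $1$ and carries $\operatorname{span}(1,\dots,p^i)$ onto $\operatorname{span}(1,\dots,p'^i)$ for every $i\le M$. Replace $\iota_l$ by $\iota_lU^{-1}$ in (3).

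Step 4 now applies to every shared filter $s+(1-s)p'$, with bases $Uu_{l,a}$ and the same birth times. By continuity, $f_p$ remains within $1/2$ of the label when $p'$ is sufficiently near $p$. Hence $f_p$ is at distance at least $1/2$ from all these shared networks of depth at most $M$.

Cover $\Pi$ by finitely many such neighbourhoods, and run the corresponding networks $f_p$ in parallel. ∎

### A.4 Proof of Theorem 2

If the stated alternatives hold, Lemma 2 gives $\mathcal C_l(g)\subseteq\mathcal C_l(h)$ by induction.

Conversely, suppose that $h\succeq g$. Every block in (B) is nonempty, so $j_l=l$. Thus $\bar h_l$ is a positive multiple of $\bar g_l$ for every $l$. It remains to exclude a layer with $h_l\ne g_l$ and $s_l(h)<1/2$.

Write $\mathcal C_r=\mathcal C_r(h)$, $\mathcal T_r=\mathcal C_r(g)$ and $\hat g_r=\bar g_r/z$. Define

$$
\mathcal B_{-1}=\mathbb R,\qquad\mathcal B_0=\mathcal C_0,\qquad
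\mathcal B_r=\operatorname{alg}\big(\mathcal B_{r-1},\bar g_r(P)\mathcal B_{r-1}\big).
$$

By Lemma 2, $\mathcal B_r$ contains both $\mathcal C_r$ and $\mathcal T_r$.

We treat signed measures on a chain as row vectors. Write $[x,\nu]$ for a new state with feature $x$ and transition law $\nu$. For $k\ge1$, the values of $P^kf$ at $[x,\nu+\kappa]$ and $[x,\nu]$ differ by $\kappa P^{k-1}f$. Consequently,

$$
\kappa P^k\mathcal B_{r-1}=0\ \text{ for all }k\ge0
\quad\Longrightarrow\quad
[x,\nu+\kappa]\text{ and }[x,\nu]\text{ agree on }\mathcal B_r.\tag{4}
$$

A *signal of level $r$* is a signed measure $\eta$ with $\eta P=0$ that annihilates $\mathcal B_{r-1}$ but not $\mathcal T_r$. It is *hidden* if it also annihilates $\mathcal C_r$. For example, $\delta_{[1,\nu]}-\delta_{[0,\nu]}$ is a signal of level zero. A hidden signal of level $L$ would contradict $h\succeq g$.

**Step 1: raising the level.** Let $\eta$ be a signal of level $r<L$, and let $n$ be the least exponent in $\hat g_{r+1}$. Set $\kappa_0=\eta$. Given the nonzero measure $\kappa_i$ of mass zero, write $\kappa_i=c(\nu-\nu')$ with probability measures $\nu,\nu'$, and put

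$$
\kappa_{i+1}=c(\delta_{[0,\nu]}-\delta_{[0,\nu']}).
$$

Then $\kappa_{i+1}P=\kappa_i$. By (4) and induction, $\kappa_1,\dots,\kappa_n$ annihilate $\mathcal B_r$.

Put $\kappa=\kappa_n$. Every $\kappa P^k$ annihilates $\mathcal B_{r-1}$, and also annihilates $\mathcal C_r$ if $\eta$ is hidden. Moreover, $\kappa\hat g_{r+1}(P)$ is a nonzero multiple of $\eta$.

Let $a=[x,\nu]$, with $\nu$ positive on the support of $\kappa$. After scaling $\kappa$ down, define

$$
a_t=[x,\nu+t\kappa]\quad(t=-1,0,1),\qquad
\Delta_a=\delta_{a_1}-2\delta_{a_0}+\delta_{a_{-1}}.
$$

We have $\Delta_aP=0$, and the three states agree on $\mathcal B_r$ by (4). For $\phi\in\mathcal T_r$, the function $F=\tilde g_{r+1}(P)\phi\in\mathcal T_{r+1}$ therefore satisfies

$$
F(a_t)=F(a)+t\gamma(\phi),\tag{5}
$$

where $\gamma$ is a nonzero multiple of $\eta$ that does not depend on $a$.

Since $\Delta_aF^2=2\gamma(\phi)^2$, the measure $\Delta_a$ is a signal of level $r+1$. If $\eta$ is hidden, the three states also agree on $\tilde h_{r+1}(P)\mathcal C_r$, so $\Delta_a$ is hidden. Thus signals exist at every level, and it suffices to find a hidden signal at one level.

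**Step 2: an ambiguous pair gives a hidden signal.** Suppose that $h_l\ne g_l$ and $s=s_l(h)<1/2$. Take $\kappa$ from Step 1 with $r=l-1$. Step 3 constructs states $a,b$, with transition laws positive on the support of $\kappa$, such that:

- $\tilde h_l(P)f(a)=\tilde h_l(P)f(b)$ for all $f\in\mathcal B_{l-1}$;
- $a$ and $b$ have the same feature if $l\ge2$;
- some function in $\mathcal T_{l-1}$ separates $a$ and $b$.

Adding $t\kappa$ to both transition laws changes the two sides of the first identity equally. Hence $a_t$ and $b_t$ agree on $\mathcal C_l$. The measure $\Delta_a-\Delta_b$ therefore annihilates both $\mathcal C_l$ and $\mathcal B_{l-1}$.

Write $\tilde g_l=\beta+(1-\beta)\tilde h_l$, where $\beta\ne0$. A vector space is not the union of two proper subspaces, so some $\phi\in\mathcal T_{l-1}$ has both $\gamma(\phi)\ne0$ and $\phi(a)\ne\phi(b)$. For $F=\tilde g_l(P)\phi$, (5) gives

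$$
(\Delta_a-\Delta_b)F^3=6\gamma(\phi)^2\big(F(a)-F(b)\big)
=6\gamma(\phi)^2\beta\big(\phi(a)-\phi(b)\big)\ne0.
$$

Thus $\Delta_a-\Delta_b$ is a hidden signal of level $l$.

**Step 3: constructing the pair.** For $l=1$, let $o_0,o_1$ be absorbing states with features $0,1$. Put $\theta=s/(1-s)<1$, and let $\rho$ be a probability measure positive on the support of $\kappa$. The states

$$
a=[1,\theta\delta_{o_0}+(1-\theta)\rho],\qquad
b=[0,\theta\delta_{o_1}+(1-\theta)\rho]
$$

have the required properties, since $s=(1-s)\theta$.

For $l\ge2$, take a signal $\eta$ of level $l-2$. Let $\rho$ be a probability measure positive on the supports of $\eta$ and $\kappa$.

If $s>0$, set $\tau=1$ and choose $\theta\in(0,1)$ with $\bar h_l(\theta)=s$. This is possible because $\bar h_l(1)=1-s>s$. If $s=0$, set $\tau=0$ and $\theta=1/2$.

Since $\hat g_{l-1}$ does not divide $\hat g_l$, there is a linear functional $T$ on polynomials, vanishing on all but finitely many monomials, with

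$$
T(\hat g_l)=0,\qquad T(\hat g_{l-1})=\varepsilon,\qquad
T(z^k\hat g_{l-1})=-\tau\theta^k\varepsilon\quad(1\le k\le\deg h_l).
$$

Scaling $T$ makes $\varepsilon>0$ as small as desired. Introduce states $v_k^\pm$, $k\ge0$, with feature zero and transition laws

$$
\theta\delta_{v_{k+1}^\pm}+(1-\theta)\rho\pm\theta^{-k}T(z^k)\eta.
$$

For small $\varepsilon$, these are probability measures. All states with sufficiently large $k$ can be identified, so the chain is finite. Since $\eta P=0$, for $i\ge1$ we have

$$
P^if(v_k^\pm)=\theta^if(v_{k+i}^\pm)+R_i(f)\pm\theta^{-k}T(z^{k+i-1})\,\eta f,\tag{6}
$$

where $R_i(f)=(1-\theta)\sum_{j<i}\theta^j\rho P^{i-1-j}f$ depends on neither $k$ nor the sign.

As $\eta$ annihilates $\mathcal B_{l-3}$, induction using (6) shows that all $v_k^\pm$ agree on $\mathcal B_{l-2}$. For $f\in\mathcal B_{l-2}$, it follows that

$$
\bar g_{l-1}(P)f(v_k^\pm)=c(f)\pm\theta^{-k}T(z^k\hat g_{l-1})\,\eta f,\tag{7}
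$$

with $c(f)$ independent of the state. Two of these states therefore agree on $\mathcal B_{l-1}$ whenever their coefficients of $\eta f$ in (7) agree.

Take $a=v_0^+$ and $b=v_0^-$. Their coefficients are $\varepsilon$ and $-\varepsilon$, while that of $v_k^\pm$ is $\mp\tau\varepsilon$ for $1\le k\le\deg h_l$. For these $k$ and every $f\in\mathcal B_{l-1}$,

$$
f(v_k^+)-f(v_k^-)=-\tau\big(f(a)-f(b)\big).
$$

Using (6) and the proportionality of $\bar h_l/z$ and $\hat g_l$, we obtain

$$
h_l(P)f(a)-h_l(P)f(b)
=\big(s-\tau\bar h_l(\theta)\big)\big(f(a)-f(b)\big)+2T(\bar h_l/z)\,\eta f=0.
$$

Finally, choose $f\in\mathcal T_{l-2}$ with $\eta f\ne0$. By (7), the function $\tilde g_{l-1}(P)f\in\mathcal T_{l-1}$ separates $a$ and $b$. ∎

### A.5 Proof of Theorem 3

(a) The analytic step is a classical fact about generators of $\ell^1$ (see Newman et al., 1963), whose short proof we include. The filter $p$ is injective on a disc of some radius $R>1$, and the image of this disc is simply connected. By Runge's theorem, polynomials $r_n$ converge to $p^{-1}$ locally uniformly on that image. Hence $r_n\circ p\to z$ uniformly on a disc of radius greater than one. Cauchy's estimates give convergence of the coefficients in $\ell^1$. Thus $r_n(p(P))\to P$ in the $\ell^\infty$ operator norm, uniformly over chains.

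Let $\mathcal D$ consist of the functions whose distance from $\mathcal C_j(p,\dots,p)$ tends to zero as $j\to\infty$. By Lemma 2, it is a closed algebra that contains $\mathcal C_0$ and is invariant under $p(P)$. It is therefore invariant under $P$. By Lemma 2 again, every $\mathcal C_L(g)$ lies in $\mathcal D\subseteq\mathcal S_p$.

(b) Let $p(z_1)=p(z_2)$ for distinct points of the open disc. Choose $\theta\in(|z_1|,1)$. Choose $n\ge3$ so that $z_1/\theta$ and $z_2$ lie in the convex hull of the $n$th roots of unity.

Let $u=(e^{2\pi\mathrm ij/n})_{j=0}^{n-1}$. There are circulant stochastic matrices $Q,R$ with $\theta Qu=z_1u$ and $u^\top R=z_2u^\top$. For small $t\ge0$, the matrix

$$
P_t=\begin{pmatrix}\theta Q&\frac{1-\theta}{n}\mathbf 1\mathbf 1^\top+t\operatorname{Re}(uu^\top)\\0&R\end{pmatrix}
$$

is stochastic. For a real polynomial $G$, the difference $G(P_t)-G(P_0)$ vanishes outside its upper right block, which equals

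$$
t\operatorname{Re}\left(\frac{G(z_1)-G(z_2)}{z_1-z_2}\,uu^\top\right).
$$

Fix a small $t>0$, and give both chains the feature $x$ that indicates the first state of the second block. Since $p(P_t)=p(P_0)$, every function in $\mathcal S_p$ takes the same values on the two chains.

On the other hand, $G=\tilde g_1g_2\cdots g_L$ satisfies $G(P)x\in\mathcal C_L(g)$, and $G(P_t)x\ne G(P_0)x$ whenever $G(z_1)\ne G(z_2)$. In that case $\mathcal C_L(g)\not\subseteq\mathcal S_p$. As $\mathcal S_p$ is closed, some $g$-network lies outside it.

The difference $G(z_1)-G(z_2)$ is a polynomial in the coefficients of $g$, and it is nonzero at $g=(z,1,\dots,1)$. It is therefore nonzero almost everywhere. ∎
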